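# A short proof of linear convergence for the adaptive gradient method, with a corrected constant

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Notation
3. Gradient method
4. Accelerated gradient method

## 1 Introduction

Let $f$ be a continuously differentiable, $\mu$-strongly convex function on a real Hilbert space $X$, with minimizer $x^*$. The adaptive gradient method of [1] approximates $x^*$ by

$$x_{k+1}=x_k-t_kP_k\nabla f(x_k),\qquad X_0\subset X_1\subset\cdots\subset X, \tag{1}$$

where $P_k$ projects orthogonally onto $X_k$. Backtracking selects $t_k$, and a test on an error estimator $\eta$, with a parameter $\lambda>0$, decides when the space is enlarged. The error is measured by

$$e_k:=f(x_k)-f(x^*)+C_1\eta^2(x_k,X_k),\qquad C_1:=C_{\rm rel}^2/\mu. \tag{2}$$

The hypotheses on $\eta$, with their constants $C_{\rm rel}$, $C_{\rm stab}$ and $q_{\rm red}$, are recalled in Section 2.

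The main result [1, Theorem 1] states that, for steps $0<\underline t\le t_k\le\bar t$ and every $\lambda>0$,

$$e_{m+n}\le (C+1)\rho^n e_m,\qquad \rho=1-\frac1{C+1},\qquad m,n\ge0. \tag{3}$$

Its constant is $C=C(1/4)$, where

$$C(c):=\max\left\{\frac{c}{\mu\underline t}+\frac{2\widetilde\lambda C_1\bar t}{1-q_{\rm red}},\ \frac{1+q_{\rm red}}{1-q_{\rm red}}\right\},\qquad \widetilde\lambda:=\max\{\lambda,2C_{\rm stab}^2\}. \tag{4}$$

The coefficient $1/4$ comes from an arithmetic slip. The proof in [1] evaluates $\frac1{2\underline t}\cdot\frac2\mu$ as $\frac1{4\mu\underline t}$, so the constant it actually leads to is $C(1)$. **With $C(1/4)$ the statement is false in general**, and so it is with $C(c)$ for any $0\le c<1/2$ (Proposition 1).

We give a short proof of (3) with $C=C(1)$, for every $\lambda>0$ and under a subset of the hypotheses of [1]. The same proof gives the printed constant $C(1/4)$ whenever

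$$\widetilde\lambda\,C_{\rm rel}^2\,\underline t\,\bar t\ \ge\ \tfrac32(1-q_{\rm red}). \tag{5}$$

We also derive the conditional complexity bound of [1, Theorem 2], with a corrected threshold for $\lambda$. Finally, we show that the analogue of (3) stated in [1] for the accelerated method is false.

The proof in [1] introduces the distances $\|x_k-x^*\|^2$ through a separate lemma, couples them with the estimator, sums over $k$, and passes to the limit. This bounds the tails of $\sum e_k$, and a further lemma such as [2, Lemma 4.9] is needed to reach (3). Our proof is the one-step inequality $e_k\le V_k-V_{k+1}$, where $V_k$ is $e_k$ with different weights. It uses no distances to $x^*$, sums or limits.

Comparable estimates for adaptive finite element methods (AFEM) with inexact solvers are proved in [3, 4, 5]. These works treat other refinement tests, and rely on exact discrete solutions, a contraction property of the solver and (quasi-)orthogonality. None of these is needed in the setting of [1]. Related adaptive gradient methods appear in [6] and, with a bound on the relative gradient error at each step, in [7].

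The tools we use are known. Bounding the objective gap by the squared gradient is Polyak's argument [8], see also [9]. Contracting a weighted sum of error and estimator is the approach of [10]. The closest argument we know is [11, Theorem 2] on compressed gradients, which combines Polyak's inequality with such a weighted sum under a step-size restriction. Our contribution is to apply these ideas to (1) through the orthogonal splitting of the gradient, which requires no restriction beyond the line search.

## 2 Notation

For a closed subspace $Y\subset X$, let $P_Y$ be its orthogonal projector. Strong convexity means

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac\mu2\|x-y\|^2\qquad\forall x,y\in X.$$

For $y\in Y$, minimizing both sides over $x\in Y$ gives Polyak's inequality

$$2\mu\Big(f(y)-\min_Y f\Big)\le\|P_Y\nabla f(y)\|^2. \tag{6}$$

The setting of [1] consists of a family of admissible closed subspaces containing $X_0$, an estimator $\eta(y,Y)\ge0$, and a rule $\mathbf{REF}$ that produces an admissible space $Y^+=\mathbf{REF}(Y,\eta(y,Y))\supset Y$. We keep the labels of its hypotheses. With $0\le q_{\rm red}<1$, they require for all admissible $Y$, all $y,z\in Y$ and all $y^+\in Y^+$ that

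$$C_{\rm eff}^{-1}\eta(y,Y)\le\|(I-P_Y)\nabla f(y)\|\le C_{\rm rel}\,\eta(y,Y), \tag{H1}$$

$$\eta^2(y^+,Y^+)\le q_{\rm red}\,\eta^2(y,Y)+C_{\rm stab}^2\|y^+-y\|^2, \tag{H2}$$

$$|\eta(y,Y)-\eta(z,Y)|\le C_{\rm stab}\|y-z\|. \tag{E3}$$

We abbreviate $q:=q_{\rm red}$ and

$$g_k:=\nabla f(x_k),\qquad \eta_k:=\eta(x_k,X_k),\qquad \Delta_k:=f(x_k)-f(x^*),\qquad d_k:=\Delta_k-\Delta_{k+1}.$$

The rest of this section is used only for the complexity bound. We say that $f$ is *approximable at rate* $s>0$ if

$$\sup_{N\ge\dim X_0}N^s\inf\Big\{\min_Yf-f(x^*)\ \Big|\ Y\text{ admissible},\ \dim Y\le N\Big\}<\infty.$$

The *marking property* [1, (6)], modelled on [12], asks for constants $\gamma,C_{\rm mark}>0$ such that, at every refinement step $k$ and for every admissible $Y\supset X_k$,

$$\min_Yf-f(x^*)\le\gamma e_k\quad\Longrightarrow\quad\|(I-P_k)g_k\|\le C_{\rm mark}\|(P_Y-P_k)g_k\|. \tag{7}$$

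In [1] the counting of degrees of freedom is a hypothesis:

$$\text{approximability at rate }s,\ \text{(7), and a bound of type (3)}\quad\Longrightarrow\quad\sum_{k=0}^n\dim X_k\le C'\varepsilon_n^{-1/s}\quad\forall n. \tag{H3}$$

We read the accuracy $\varepsilon_n$, which is not defined there, as $e_n$. Nothing below depends on this reading. The version of (H3) in [1] has weight $1$ in place of $C_1$ in $e_k$, which only changes constants.

## 3 Gradient method

**Algorithm 1: Adaptive GM** (from [1]).

Choose $X_0$, $x_0\in X_0$, $t_0>0$, $\lambda>0$ and $0<\omega<1$. For $k=0,1,\dots$:

1. As long as $f(x_k-t_kP_kg_k)>f(x_k)-\frac{t_k}2\|P_kg_k\|^2$, replace $t_k$ by $\omega t_k$.
2. Put $x_{k+1}=x_k-t_kP_kg_k$.
3. If $\eta^2(x_{k+1},X_k)>q\eta_k^2+\lambda t_kd_k$, put $X_{k+1}=\mathbf{REF}(X_k,\eta_k)$. Otherwise put $X_{k+1}=X_k$.
4. Start the next line search from $t_{k+1}=t_k/\omega$.

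From now on $t_k$ denotes the accepted step. Steps 1 and 2 say that

$$t_k\|P_kg_k\|^2\le2d_k,\qquad\|x_{k+1}-x_k\|^2\le2t_kd_k. \tag{8}$$

In particular $d_k\ge0$.

**Theorem 1.** *Let $f$ be continuously differentiable and $\mu$-strongly convex. Assume the upper bound in (H1), (H2), and $0<\underline t\le t_k\le\bar t$ for all $k$. For any $\lambda>0$, put*

$$B:=\frac3{2(1-q)},\qquad A:=\frac1{\mu\underline t}+B\widetilde\lambda C_1\bar t.$$

*Then, for every $K\ge\max\{A,B\}$,*

$$e_{m+n}\le K\Big(1-\frac1K\Big)^ne_m\qquad\forall m,n\ge0. \tag{9}$$

*In particular, (3) holds with $C=C(1)$. Under (5), it also holds with $C=C(1/4)$.*

*Proof.* We have $\eta_{k+1}^2\le q\eta_k^2+\widetilde\lambda\bar t\,d_k$. As observed in [1], this follows from the test in step 3 if the space is kept, and from (H2) and (8) if it is refined. Equivalently,

$$(1-q)\eta_k^2\le\eta_k^2-\eta_{k+1}^2+\widetilde\lambda\bar t\,d_k. \tag{10}$$

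By (6) with $Y=X$, Pythagoras' theorem, (8) and (H1),

$$\Delta_k\le\frac{\|P_kg_k\|^2+\|(I-P_k)g_k\|^2}{2\mu}\le\frac{d_k}{\mu\underline t}+\frac{C_1}2\eta_k^2.$$

Add $C_1\eta_k^2$ and apply (10). With $V_k:=A\Delta_k+BC_1\eta_k^2$, we get

$$e_k\le\frac{d_k}{\mu\underline t}+\frac32C_1\eta_k^2\le Ad_k+BC_1(\eta_k^2-\eta_{k+1}^2)=V_k-V_{k+1}. \tag{11}$$

Since $0\le V_j\le Ke_j$ for all $j$, (11) gives both $e_k\le V_k$ and $V_{k+1}\le(1-1/K)V_k$. Therefore

$$e_{m+n}\le V_{m+n}\le(1-1/K)^nV_m\le K(1-1/K)^ne_m.$$

For the last two assertions take $K=C+1$. Indeed, $B\le\frac2{1-q}\le C(c)+1$ for every $c$, and $A\le C(1)$. Condition (5) reads $\frac3{4\mu\underline t}\le\frac{\widetilde\lambda C_1\bar t}{2(1-q)}$, which gives $A\le C(1/4)$. $\square$

**Remark 1.** The choice $K=4C(1/4)$ is always allowed, so the correction does not change the order of the iteration count claimed in [1]. Suppose that $\nabla f$ has Lipschitz constant $L$, that $\underline t$ and $\bar t$ are proportional to $1/L$, and that $\widetilde\lambda C_{\rm rel}^2/L^2$ and $1/(1-q)$ stay bounded. Then $\max\{A,B\}=O(L/\mu)$.

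**Remark 2.** The proof uses neither (E3) nor the lower bound in (H1). Given the step bounds, it needs no Lipschitz continuity either. It also avoids a gap in [1], where $1/t_k$ is replaced by $1/\underline t$ in front of $\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2$, although this difference is not shown to be nonnegative.

The classical zigzag of steepest descent shows that the printed constant has to be changed.

**Proposition 1.** *Let $0\le c<1/2$ and $0<\omega<1$. There is a quadratic problem satisfying all hypotheses of [1, Theorem 1] for which (3) fails with $C=C(c)$, even if the prefactor $C+1$ is replaced by any other constant.*

*Proof.* Take $X_0=X=\mathbb R^2$ and $\eta=0$. Then (H1), (H2) and (E3) hold with $q=0$ and $C_{\rm rel}=C_{\rm eff}=C_{\rm stab}=1$. Let $\lambda=1$, $L>1$, and

$$f(u,v)=\tfrac12(u^2+Lv^2),\qquad x_0=(L,1),\qquad t_0=t:=\frac2{L+1}.$$

Here $\mu=1$, the gradient is $L$-Lipschitz, and the level sets are bounded.

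Suppose that the two components of $g=\nabla f(x)$ have equal modulus, as they do at $x_0$. Then

$$f(x-\tau g)=f(x)-\tau\Big(1-\frac{\tau}{2t}\Big)\|g\|^2,$$

so $\tau$ is accepted exactly when $\tau\le t$. The step $t$ maps $(u,v)$ to $(1-t)(u,-v)$, which preserves the equality of moduli. Each later line search therefore rejects $t/\omega$ and accepts $t$. Hence $\underline t=\bar t=t$ and $e_n=(1-t)^{2n}e_0$.

On the other hand, $C(c)=\max\{c/t+4t,1\}\le c/t+4$. If $L$ is so large that $c+5t\le1/2$, then

$$\rho\le1-\frac t{c+5t}\le1-2t<(1-t)^2.$$

Thus $e_n/\rho^n\to\infty$. $\square$

For $c=1/4$, the value $L=15$ already suffices. The claimed factor is then $\rho=5/7$, and the true factor is $49/64>5/7$.

We turn to complexity. The plan of the next proof is that of [1, Theorem 2], with (6) replacing the estimates on distances to discrete minimizers.

**Theorem 2.** *In addition to the hypotheses of Theorem 1, assume (H1), (E3), and that $\nabla f$ is $L$-Lipschitz on $\{f\le f(x_0)\}$, with $\kappa:=L/\mu\ge1$. Let*

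$$\lambda\ge2C_{\rm stab}^2+4C_{\rm stab}M+2(1-q)M^2,\qquad M:=\sqrt\kappa\,C_{\rm eff}/\underline t. \tag{12}$$

*Then (7) holds with $C_{\rm mark}=2\kappa$. If moreover $f$ is approximable at rate $s$ and (H3) holds, then $\sum_{k=0}^n\dim X_k\le C'\varepsilon_n^{-1/s}$ for all $n$.*

*Proof.* Let $k$ be a refinement step and $\delta:=\|x_{k+1}-x_k\|$. If $\eta_k\le M\delta$, then (E3), (12) and (8) would give

$$\eta^2(x_{k+1},X_k)-q\eta_k^2\le(1-q)\eta_k^2+2C_{\rm stab}\eta_k\delta+C_{\rm stab}^2\delta^2\le\frac\lambda2\delta^2\le\lambda t_kd_k,$$

and there would be no refinement. So $\eta_k>M\delta\ge\sqrt\kappa\,C_{\rm eff}\|P_kg_k\|$. By (H1) and Pythagoras' theorem, $g_k\neq0$ and

$$\|P_kg_k\|^2\le\frac{\|g_k\|^2}{\kappa+1}. \tag{13}$$

Next we have

$$2\mu\Delta_k\ge\frac{\|g_k\|^2}{\kappa},\qquad 2\mu e_k\le D\|g_k\|^2,\qquad D:=1+2C_{\rm rel}^2C_{\rm eff}^2. \tag{14}$$

The second inequality follows from (6) and (H1). For the first, the strongly convex function $\tau\mapsto f(x_k-\tau g_k)$ returns to its initial value at some $\sigma>0$. For $0\le\tau\le\sigma$ the point $x_k-\tau g_k$ lies in the level set, so

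$$f(x_k-\tau g_k)\le f(x_k)-\tau(1-L\tau/2)\|g_k\|^2.$$

Taking $\tau=\sigma$ shows that $\sigma\ge2/L$. Taking $\tau=1/L$ then gives the claim.

Put $\gamma:=1/(2\kappa(\kappa+1)D)$, and let $Y\supset X_k$ satisfy the premise of (7). By (6), $\|P_Yg_k\|^2\ge2\mu(\Delta_k-\gamma e_k)$. With (13) and (14) we obtain

$$\|(P_Y-P_k)g_k\|^2=\|P_Yg_k\|^2-\|P_kg_k\|^2\ge\Big(\frac1\kappa-\gamma D-\frac1{\kappa+1}\Big)\|g_k\|^2=\frac{\|g_k\|^2}{2\kappa(\kappa+1)}.$$

Since $2\kappa(\kappa+1)\le4\kappa^2$, this proves (7). Theorem 1 and (H3) give the last assertion. $\square$

**Remark 3.** Unless $\eta$ vanishes identically, (H1) forces $C_{\rm eff}C_{\rm rel}\ge1$. Then (12) implies (5), so in the setting of Theorem 2 the estimate (3) holds with the constant printed in [1].

**Remark 4.** We do not prove the complexity bound under the threshold $\lambda\ge2C_{\rm stab}+8\kappa^2(1-q)/\underline t^2$ printed in [1]. That threshold does not imply (7), as the following example shows.

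Take $f(u,v)=u^2+uv+v^2$, so that $\mu=1$ and $L=3$. Let the admissible spaces be $X_0=\mathbb R\times\{0\}$ and $X=\mathbb R^2$, let $\mathbf{REF}$ return $X$, and put $\eta(y,Y)=100\|(I-P_Y)\nabla f(y)\|$. The estimator hypotheses hold with $q=0$ and $C_{\rm stab}=C_{\rm eff}=1/C_{\rm rel}=100$.

Start from $x_0=(1,0)$ with $t_0=1/4$ and $\omega=1/2$. Every step $\tau\le1/3$ is accepted, so $\underline t=1/4$ and the printed threshold allows $\lambda=1352$. Then $x_1=(1/2,0)$, and the space is refined at $k=0$ because $2500>3\lambda/16$. But $Y=X_0$ contains $x^*=0$ while $(I-P_0)g_0\ne0$, so (7) fails for all $\gamma$ and $C_{\rm mark}$.

## 4 Accelerated gradient method

Algorithm 2 of [1] performs the line search, with $\omega=1/2$, at an extrapolated point. Starting from $y_0=x_0$, with a parameter $\beta>0$, it sets

$$x_{k+1}=y_k-t_kP_k\nabla f(y_k),\qquad y_{k+1}=x_{k+1}+\beta(x_{k+1}-x_k).$$

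Theorem 3 of [1] asserts (3) for this iteration as well. Its proof uses the descent property (8) of the gradient method, which momentum can destroy.

**Proposition 2.** *There is a quadratic problem satisfying the hypotheses of [1, Theorem 3] for which the accelerated method with $\beta=1/3$ gives $e_2=0<e_3$. For this problem, (3) fails with every constant $C$.*

*Proof.* Take $X_0=X=\mathbb R$, $\eta=0$, $f(x)=x^2/2$, $x_0=1$ and $t_0=3/4$. At a point $y_k\neq0$, a step is accepted exactly when it is at most $1$, so doubling and halving produce $t_k=3/4$. Thus $x_{k+1}=y_k/4$, which also holds if $y_k=0$. Hence

$$x_1=\frac14,\qquad x_{k+1}=\frac{4x_k-x_{k-1}}{12}\quad(k\ge1).$$

This gives $x_2=0$ and $x_3=-1/48$.

It remains to check the step bounds. The recurrence can be solved backwards and $x_0\ne0$, so no two consecutive $x_k$ vanish. The same is then true of the $y_k$, and therefore $3/4\le t_k\le3/2$ for all $k$. $\square$

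**Remark 5.** The proof of Theorem 1 uses steps 1 and 2 only through $x_{k+1}\in X_k$ and (8). The theorem therefore remains valid if step 2 takes an accelerated candidate in $X_k$ whenever that candidate satisfies (8), and the gradient step otherwise. We claim no rate of order $\sqrt\kappa$ for this variant.
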